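# Balanced Kernel Tests for Regression Models: Size in Any Dimension and Consistency at Arbitrarily Small Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel tests of conditional moment restrictions are often regarded as insensitive to the dimension $d$. We locate where this fails and give a repair. For standard normal covariates and errors and a simple null, the multiplier bootstrap for the Gaussian-kernel U-statistic is consistent below an explicit threshold $d=c(\gamma)\log n$ and inconsistent above it. The repair is to rescale the kernel matrix to be doubly stochastic and to delete a few rows. Assume independent, possibly heteroskedastic errors with bounded fourth moments and variances bounded below, and a regular regression model. The new test then has correct asymptotic size for every positive kernel, design and dimension, provided that removing the estimation effect does not annihilate the matrix. For every fixed covariate law on a separable Hilbert space, the Gaussian version is consistent against all alternatives not tangent to the model. This holds for every bounded bandwidth sequence, however fast it shrinks. For standard normal covariates, a simple null and $\log n=o(d)$, the test detects harmonic polynomials of degree $k$ from $d^k$ observations at any fixed bandwidth, and from $d^{k/2+\epsilon}$ observations at a suitable one. No test improves the exponent $k/2$.

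**JEL Classification:** C12; C14; C52

**Keywords:** Specification Tests, Multiplier Bootstrap, Sinkhorn Scaling, Universal Consistency, Curse of Dimensionality

## 1. Introduction

This paper asks whether a kernel specification test can be freed from conditions on the dimension, the covariate distribution and the smallness of the bandwidth. Li and Song (2022) write integrated conditional moment (ICM) tests as kernel U-statistics, remove the estimation effect by projection, and calibrate by a multiplier bootstrap. Their aim is a test that is insensitive to dimension. Their theory keeps the kernel and the design fixed, and their simulations show size and power collapsing when the kernel matrix degenerates. We prove that such a collapse occurs at a sharp threshold, and that one of their own operations on kernels prevents it: the conformal map $k(x,x')\mapsto f(x)k(x,x')f(x')$.

There are four results.

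**A Sharp Breakdown Point.** Tan and Zhu (2022) showed that the test of Bierens (1982) and its wild bootstrap can fail when $d$ diverges. For the U-statistic with normal covariates and errors and a simple null, Theorem 1 finds the exact boundary. For Bierens' kernel it is $d\approx4.94\log n$. When $d/\log n\to\infty$, the nominal 10% test with Mammen's multipliers rejects a true null at least half of the time, while the power of the 5% test against bounded alternatives tends to zero. The mechanism is the freezing transition of Derrida (1981).

**Size in Any Dimension.** We choose $f$ so that the kernel matrix is doubly stochastic, and then delete $O(\sqrt n\log n)$ rows. Under moment conditions on the errors and regularity of the model, Theorem 3 gives correct asymptotic size for arbitrary sequences of positive kernels and designs. The only further requirement is that the projected matrix does not vanish, and a conservative version of the test does not need even that. General results on quadratic forms, such as Ellison and Ellison (2000) and Cai and Hu (2026), place regularity conditions on the weights or kernels. Our construction enforces the condition that it needs.

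**Consistency at Arbitrarily Small Bandwidths.** The ICM literature treats a fixed kernel; see Li, Lu and Song (2026) and Escanciano (2026) for recent work. Smoothing tests let the bandwidth shrink, but restrict its rate and the design (Zheng, 1996; Fan and Li, 2000; Kankanala and Zinde-Walsh, 2024). The uniform-in-bandwidth theory of Lavergne and Patilea (2013) also bounds the bandwidth from below. Theorem 5 has no such bound. It holds for every covariate law on a separable Hilbert space, against every fixed alternative not tangent to the model. In this generality even nearest-neighbour rules can be inconsistent (Cérou and Guyader, 2006).

**A Polynomial Cost of Dimension.** For normal covariates and a simple null, Theorem 6 shows that balancing reduces the sample size needed at a fixed bandwidth from exponential to polynomial in $d$, against harmonic polynomials of any fixed degree. A single bandwidth sequence attains the minimax exponent for all degrees. Yan and Zhang (2023) study the related trade-off between degree and dimension for unscaled two-sample kernels.

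The scaling is that of Sinkhorn and Knopp (1967). Landa, Coifman and Kluger (2021) applied it to zero-diagonal Gaussian kernels in manifold learning. As the bandwidth vanishes it approaches an optimal fractional matching, which links our test to the cross-match test of Rosenbaum (2005).

Section 2 presents the failure and the construction. Section 3 treats size and consistency, Section 4 treats power in growing dimension, and Section 5 concludes. The proofs are in the appendices.

## 2. The Challenge and the Main Idea

### 2.1 The Testing Problem

We observe $Y_i=m(X_i)+\varepsilon_i$, $i=1,\dots,n$, and test
$$H_0:\ m=\mathcal M(\cdot\,;\theta_0)\ \text{ for some }\theta_0\in\mathbb R^r .$$
The case $r=0$ is a simple null. Let $g=\nabla_\theta\mathcal M$, and let $G$ be the matrix with rows $g(X_i;\theta_0)^\top$. Write $P$ for the orthogonal projection onto its columns and $Q=I-P$. Hats denote evaluation at a pilot estimator $\hat\theta$. The projected residuals are
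$$\hat e=\hat Q\big(Y_i-\mathcal M(X_i;\hat\theta)\big)_{i\le n}.$$

The multipliers $v_i$ are i.i.d. and independent of the data, with mean zero, variance one and finite fourth moment. For a symmetric matrix $N$ with zero diagonal, put
$$T(N)=\hat e^\top N\hat e,\qquad T^*(N)=(v\circ\hat e)^\top\hat QN\hat Q\,(v\circ\hat e),$$
where $\circ$ is the entrywise product. The test rejects when $\mathbb P^*(T^*\ge T)\le\alpha$. Here $\alpha\in(0,1)$, and $\mathbb P^*$ is probability given the data.

Let $K$ be a kernel matrix with its diagonal set to zero. The *plain test* uses $N=K$. Up to normalization, $T(K)$ is the statistic computed by Li and Song (2022, Section 6). The Gaussian kernel is
$$K_{ij}=\exp(-\gamma\|X_i-X_j\|^2),\qquad i\ne j,$$
so a small bandwidth means a large $\gamma$.

### 2.2 Where the Plain Test Fails

For a fixed $k\ge1$, let $\mathcal H_k$ be the set of homogeneous harmonic polynomials of degree $k$ on $\mathbb R^d$ whose norm in $L_2(N(0,I_d))$ lies in $[1/2,2]$. It contains the interaction $x_1\cdots x_k$ and all its rotations.

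**Theorem 1** *Consider the plain Gaussian test with $r=0$. Let the $X_i$ be i.i.d. $N(0,I_d)$ with $d=d_n$, and let the $\varepsilon_i$ be i.i.d. and independent of the covariates.*

*(a) Suppose that $H_0$ holds, $\varepsilon_i\sim N(0,1)$, and $\gamma$ is fixed. Put*
$$q=\frac1{1+8\gamma},\qquad c(\gamma)=\frac4{q-1-\log q},\qquad \Delta_n=\sup_t\big|\mathbb P^*(T^*\le t)-\mathbb P(T\le t\mid X_1,\dots,X_n)\big|.$$
*If $\limsup d/\log n<c(\gamma)$, then $\Delta_n\to_p0$ and the rejection probability tends to $\alpha$. If $\liminf d/\log n>c(\gamma)$, then $\Delta_n\not\to_p0$, whatever the multiplier law.*

*(b) Suppose that $d/\log n\to\infty$, and that $\varepsilon_i$ has a fixed continuous law with mean zero and finite variance. Let $\gamma\ge\gamma_0>0$ be any function of the inner products $X_i^\top X_j$. Put $\rho=\mathbb P(\varepsilon_1\varepsilon_2>0)\ge1/2$ and $\alpha_0=(3-\sqrt5)/10\approx0.0764$.*

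- *With the multipliers of Mammen (1993) and $\alpha_0<\alpha<1-\alpha_0$, the null rejection probability tends to $\rho$.*
- *With the same multipliers and $\alpha<\alpha_0$, the rejection probability tends to zero whenever $m-\mathcal M$ is uniformly bounded or lies in $\mathcal H_k$.*
- *With Rademacher multipliers and $\alpha>2^{-j}$ for an integer $j$, the null rejection probability is at least $\rho^j-o(1)$.*

**Proof** In Appendix C. ■

**Remark.** Skewed errors make $\rho$ arbitrarily close to one. When $d=O(n)$, part (b) also covers Li and Song's rule $\gamma=1/(2\zeta_1)$, where $\zeta_1$ is the largest eigenvalue of the sample covariance.

**Remark.** Their Tables 3 and 4 show a jump between the 5% and 10% levels like the one at $\alpha_0$. For DGP(5)\* with $n=400$, the U-statistic has null rejection rates 0.009 and 0.158. That design is outside Theorem 1 and the multiplier law is not reported, so the agreement is only suggestive.

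### 2.3 Balancing the Kernel

The plain test fails because a few close pairs carry the whole matrix. We remove this effect in two steps. Let $K$ be symmetric with positive off-diagonal entries.

1. Find $f_1,\dots,f_n>0$ such that $S_{ij}=f_iK_{ij}f_j$ has all row sums equal to one.
2. Start from $A=S$. While some row satisfies $\sum_jA_{ij}^2>n^{-1/2}\|A\|_F^2$, set the first such row and its column to zero.

The *balanced test* uses $N=A$. Neither step involves the responses.

**Lemma 2** *For $n$ larger than an absolute constant, $S$ exists and is unique, and step 2 deletes at most $\sqrt n\log n$ rows. Moreover,*
$$\|A\|_{op}\le1,\qquad \tfrac12\le\|A\|_F\le\sqrt n,\qquad \max_i\sum_jA_{ij}^2\le n^{-1/2}\|A\|_F^2. \tag{1}$$
*If $i\ne j$, $i'\ne j'$, $i\ne i'$ and $j\ne j'$, then*
$$S_{ij}S_{i'j'}\,K_{ii'}K_{jj'}=S_{ii'}S_{jj'}\,K_{ij}K_{i'j'}. \tag{2}$$

**Proof** In Appendix C. ■

The bounds (1) will control the size. The exchange identity (2) records the geometry that survives the scaling, and will give the power.

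## 3. The Balanced Test and its Asymptotic Results

### 3.1 Asymptotic Size

In this subsection the covariate space, the design and the error laws may all change with $n$. The matrix $K$ may be any function of the covariates that is symmetric with positive off-diagonal entries. We use the following assumptions.

- (A1) Given the covariates, the $\varepsilon_i$ are independent with mean zero, variances $\sigma_i^2\ge1/C$ and fourth moments at most $C$.
- (A2) One of the following holds.
  - (i) The model is linear in $\theta$, and $r\max_iP_{ii}\to_p0$. Here $r$ may grow.
  - (ii) The number $r$ is fixed. On a fixed neighbourhood of $\theta_0$, the first three $\theta$-derivatives of $\mathcal M(x;\theta)$ are bounded by $H(x)$. Both $n^{-1}\sum_iH(X_i)^4$ and $\|(G^\top G/n)^{-1}\|$ are $O_p(1)$, and $\hat\theta-\theta_0=o_p(n^{-1/4})$.
- (A3) $1/\|QAQ\|_F=O_p(1)$.

Assumption A3 excludes kernels so flat that the projection removes them. It holds if $r=0$, and it holds if $\|A\|_F^2\ge2r+1$, which can be checked from the covariates.

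**Theorem 3** *Under $H_0$ and A1–A3, the rejection probability of the balanced test tends to $\alpha$. Under $H_0$, A1 and A2 alone, for any fixed $\eta>0$, the test that rejects when $\mathbb P^*(T^*\ge T-\eta)\le\alpha$ has rejection probability at most $\alpha+o(1)$.*

**Proof** In Appendix C. ■

### 3.2 Asymptotic Power

Now let the $X_i$ be i.i.d. from an arbitrary fixed law $P_X$ on a separable Hilbert space. Write $A_\gamma$ for the balanced Gaussian matrix. We identify a function with its vector of values at the sample points.

The matrix $A_\gamma$ has trace zero, so it is indefinite. Nevertheless it is eventually positive on each fixed function, uniformly in the bandwidth.

**Theorem 4** *For every nonzero $\varphi\in L_2(P_X)$ and every $\gamma_0>0$, almost surely,*
$$\liminf_{n\to\infty}\ \inf_{\gamma\ge\gamma_0}\ \frac1n\,\varphi^\top A_\gamma\varphi>0 .$$

**Proof** In Appendix C. ■

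The proof passes (2) to the limit, following the cyclical invariance method of Ghosal, Nutz and Bernton (2022). Unit column sums take the place of the geometric lemma of Stone (1977), which is unavailable in infinite dimension.

**Theorem 5** *Let $\gamma\ge\gamma_0>0$ be any function of the covariates, let $r$ be fixed, and assume A1. Suppose that $\hat\theta\to_p\theta_1$, that the derivative bound in A2(ii) holds near $\theta_1$ with $\mathbb EH(X)^4<\infty$, and that $\mathbb E\,gg^\top$ is nonsingular at $\theta_1$. Let $\mathcal G$ be the span of the coordinates of $g(\cdot\,;\theta_1)$.*

*(a) If $H_0$ holds, $\hat\theta-\theta_0=o_p(n^{-1/4})$ and $\mathcal G\ne L_2(P_X)$, the rejection probability of the balanced test tends to $\alpha$.*

*(b) If $m-\mathcal M(\cdot\,;\theta_1)$ is a fixed element of $L_2(P_X)\setminus\mathcal G$, it tends to one.*

*(c) Suppose the model is linear and $m=\mathcal M(\cdot\,;\theta_0)+a_n\delta$, with a fixed $\delta\in L_2(P_X)\setminus\mathcal G$. The rejection probability tends to one whenever $na_n^2/\|A\|_F\to_p\infty$. For this, $n^{1/4}a_n\to\infty$ always suffices. If $\gamma$ and the support of $P_X$ are bounded, $n^{1/2}a_n\to\infty$ suffices.*

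**Proof** In Appendix C. ■

**Remark.** The exclusion of $\mathcal G$ in (b) comes from the projection and is already present in Li and Song (2022). It excludes no alternative when the model is linear or $\theta_1$ is an interior least-squares value. Part (c) shows that the root-$n$ sensitivity of ICM tests is retained for bounded designs.

## 4. Power in Growing Dimension

We return to the regime of Theorem 1(b), where the plain 5% test with Mammen's multipliers has no power against $\mathcal H_k$.

**Theorem 6** *Let $r=0$, let the $X_i$ be i.i.d. $N(0,I_d)$, and let $n\to\infty$ with $\log n=o(d)$.*

*(a) Assume A1, and let $\gamma=\gamma_n$ be nonrandom with $\gamma\sqrt d\to\infty$. Suppose that*
$$n\ge d^k\qquad\text{or}\qquad n\ge d^{k/2}\exp(20\gamma^2d).$$
*Then the power of the balanced Gaussian test tends to one, uniformly over $m-\mathcal M\in\mathcal H_k$.*

*(b) Let $n=o(d^{k/2})$. Take any test with asymptotic level $\alpha$ under heteroskedastic normal errors with variances in $[1,1+2^k]$. Its smallest power over $\mathcal H_k$, with $N(0,1)$ errors, is at most $\alpha+o(1)$.*

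**Proof** In Appendix C. ■

**Remark.** The first condition in (a) covers every fixed $\gamma$ and every larger one. With $\gamma=(\log d)^{1/3}/\sqrt d$, the second holds once $n\ge d^{k/2+\epsilon}$. This choice does not depend on $k$. In both cases the size tends to $\alpha$ by Theorem 3.

## 5. Conclusion

In a normal design, the bootstrap for the plain Gaussian kernel test fails once the dimension exceeds an explicit multiple of $\log n$. Under the stated error and model conditions, balancing restores the size in any dimension. For a fixed covariate law it also removes the lower bound on the bandwidth from the consistency theory.

The results concern regression with exogenous covariates, and bandwidths chosen without the responses. Theorems 1 and 6 are proved only for normal designs and simple nulls. We report no simulations.

## A. Background Results

The constants $c$ and $C$ may change from line to line.

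**(F1)** Let $\xi$ have independent centered entries with bounded fourth moments. Expanding the powers gives $\mathbb E(a^\top\xi)^4\le C\|a\|^4$ and $\operatorname{Var}(\xi^\top N\xi)\le C\|N\|_F^2$. If $N$ has zero diagonal, then also $\mathbb E(\xi^\top N\xi)^4\le C\|N\|_F^4$.

**(F2)** For martingale differences and $1\le p\le2$, we have $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ (von Bahr and Esseen, 1965).

**(F3)** A quadratic polynomial $U$ in normal variables with $\operatorname{Var}U=1$ satisfies $\sup_t\mathbb P(|U-t|\le\eta)\le C\sqrt\eta$ (Carbery and Wright, 2001).

**(F4)** Let $O$ be Haar distributed on the orthogonal group of $\mathbb R^d$, and fix $\ell$. Then
$$\mathbb E\prod_{s=1}^{2\ell}O_{a_sb_s}=\sum_{\mathsf p,\mathsf q}1_{\mathsf p}(a)\,1_{\mathsf q}(b)\,\mathrm{Wg}(\mathsf p,\mathsf q).$$
The sum runs over pairings of $\{1,\dots,2\ell\}$, and $1_{\mathsf p}(a)$ indicates that $a$ is constant on each pair of $\mathsf p$. As $d\to\infty$, $\mathrm{Wg}(\mathsf p,\mathsf p)=d^{-\ell}(1+O(1/d))$. If the graph $\mathsf p\cup\mathsf q$ has $\ell-j$ components, then $\mathrm{Wg}(\mathsf p,\mathsf q)=O(d^{-\ell-j})$ (Collins and Śniady, 2006).

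## B. Auxiliary Lemmas

The first lemma combines the invariance principle (Mossel, O'Donnell and Oleszkiewicz, 2010) with the device of two bootstrap copies (Bücher and Kojadinovic, 2019).

**Lemma 7** *Assume A1 with nonrandom covariates. Let $N$ be nonrandom and symmetric with zero diagonal, $\|N\|_F=1$ and $\max_i\sum_jN_{ij}^2\to0$. There are distribution functions $F_n$ with $F_n(t+\eta)-F_n(t)\le C\sqrt\eta$ such that*
$$\sup_t|\mathbb P(\varepsilon^\top N\varepsilon\le t)-F_n(t)|\to0,\qquad \sup_t\big|\mathbb P^*\big((v\circ\varepsilon)^\top N(v\circ\varepsilon)\le t\big)-F_n(t)\big|\to_p0 .$$
*Hence the bootstrap p-value is asymptotically uniform, even if $o_p(1)$ terms are added to the two quadratic forms.*

**Proof** Let $v'$ be an independent copy of $v$. The vectors $\xi_i=\varepsilon_i(1,v_i,v_i')$ are independent and centered, with covariance $\sigma_i^2I_3$ and bounded fourth moments. Consider the three forms $\sum_{i,j}N_{ij}\xi_{ia}\xi_{ja}$, $a=1,2,3$.

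Replace the $\xi_i$ one at a time by $N(0,\sigma_i^2I_3)$ vectors. Each form is affine in $\xi_i$. By F1, its slope has third absolute moment at most $C\tau_i^{3/2}$, where $\tau_i=\sum_jN_{ij}^2$. By Taylor's formula, the expectation of a function with bounded third derivatives therefore changes in total by at most $C\sum_i\tau_i^{3/2}\to0$.

The three normal forms are i.i.d., with variance bounded below. Let $F_n$ be their distribution function. F3 gives its modulus of continuity, and turns the preceding bound into uniform convergence of the joint distribution functions.

Let $F^*$ be the bootstrap distribution function. Then $\mathbb EF^*(t)=F_n(t)+o(1)$ and $\mathbb EF^*(t)^2=F_n(t)^2+o(1)$, uniformly in $t$. Thus $\mathbb E(F^*(t)-F_n(t))^2\to0$. Monotonicity on a finite grid of quantiles of $F_n$ finishes the proof. ■

For the second lemma, let $X_i\sim N(0,I_d)$. For a pair $e=\{i,j\}$ put $D_e=\|X_i-X_j\|^2/2$, which has the $\chi^2_d$ distribution function $F$. Define $t_x$ by $\binom n2F(t_x)=x$, and set
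$$Z_x=\#\{e:D_e\le t_x\},\qquad \beta_x=F'(t_x)/F(t_x),\qquad I(y)=(y-1-\log y)/2 .$$
Note that $c(\gamma)=2/I(q)$.

**Lemma 8** *Suppose $\liminf d/\log n>c(\gamma)$, and fix $x>0$.*

*(i) $\mathbb EZ_x=x$ and $\operatorname{Var}Z_x\le x+o(1)$. With probability tending to one, the pairs counted by $Z_x$ are disjoint.*

*(ii) $\limsup\beta_x<4\gamma$. In particular, $\beta_x\to0$ if $d/\log n\to\infty$.*

*(iii) $F'\le\beta_xF$ on $[t_x,\infty)$, and for $\lambda>\beta_x$,*
$$\mathbb E\sum_ee^{-\lambda(D_e-t_x)}1\{D_e>t_x\}\le\frac{x\beta_x}{\lambda-\beta_x}.$$

**Proof** For $0<y\le1$, a change of variables gives
$$F(yd)=e^{-dI(y)}\,\mathbb E\big[e^{(1-y)(\chi_d^2-d)/2}1\{\chi^2_d\le d\}\big].$$
Restrict the expectation to $\chi_d^2\ge d-\sqrt d$ and use $I(y)\ge(1-y)^2/4$. This yields
$$c\,e^{-dI(y)-\sqrt{dI(y)}}\le F(yd)\le e^{-dI(y)}. \tag{3}$$
From now on let $y=t_x/d$, which is below one for large $n$. By (3), $dI(y)=(2+o(1))\log n$.

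(i) Disjoint pairs are independent. For two pairs sharing a point,
$$\mathbb Ee^{-s(D_e+D_{e'})/2}=[(1+3s/2)(1+s/2)]^{-d/2}.$$
Take $s=0.8u$ with $u=1/y-1$, and note that $(1+1.2u)(1+0.4u)\ge(1+u)^{1.6}$. Markov's inequality gives
$$\mathbb P(D_e\le t_x,\ D_{e'}\le t_x)\le e^{-1.6\,dI(y)}=n^{-3.2+o(1)}.$$
There are at most $n^3$ such couples of pairs, which proves (i).

(ii) The hypothesis gives $y\ge q+2\eta$ eventually, for some $\eta>0$. Since $\log F$ is concave, (3) implies
$$\beta_x\le\frac{\log F(yd)-\log F((y-\eta)d)}{\eta d}\le-I'(q+\eta)+o(1).$$
Finally, $-I'(q+\eta)<-I'(q)=4\gamma$.

(iii) By concavity, $F'(t)\le\beta_xF(t)\le\beta_xF(t_x)e^{\beta_x(t-t_x)}$ for $t\ge t_x$. Integrating proves the bound. ■

## C. Proofs

### Proof of Theorem 1

**Part (a), below the threshold.** Put $W_{ij}=K_{ij}^2/\mathbb EK_{12}^2$ and $W_1=\mathbb E(W_{12}\mid X_1)$. Both $\log\mathbb EW_{12}^p$ and $\log\mathbb EW_1^p$ equal $d$ times a smooth function of $p$ that vanishes at $p=1$. The derivatives at $p=1$ are relative entropies.

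Under the density $W_{12}$, the coordinates of $(X_1-X_2)/\sqrt2$ have variance $q$, and those of $X_1$ have variance $(1+q)/2$. So the two derivatives are $dI(q)$ and $dI((1+q)/2)$. By convexity the second is at most $dI(q)/2$. Hence, for some $p\in(1,2)$,
$$\omega_n:=n^{2-2p}\,\mathbb EW_{12}^p+n^{1-p}\,\mathbb EW_1^p\to0 .$$

Apply F2 once to the linear part of the Hoeffding decomposition, and twice to the degenerate part. This gives
$$\mathbb E\Big|\frac1{n(n-1)}\sum_{i\ne j}W_{ij}-1\Big|^p\le C\omega_n .$$
Applying F2 given $X_i$ also gives $\sum_i\mathbb E(n^{-2}\sum_jW_{ij})^p\le C\omega_n$. Thus $\max_i\sum_jK_{ij}^2/\|K\|_F^2\to_p0$, and Lemma 7 applies given the covariates.

**Part (a), above the threshold.** We have $K_e^2=e^{-4\gamma D_e}$. Use Lemma 8 with $x=4$ and $\lambda=4\gamma$. The event $Z_4\ge1$ has probability at least $3/4-o(1)$, and on it
$$\|K\|_F^2\le2\big(Z_4+O_p(1)\big)\max_eK_e^2 .$$
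Normalize so that $\|K\|_F=1$. With probability at least $1/2$, the largest entry then satisfies $K_{ab}^2\ge c$.

Given the covariates, $\mathbb P(|T|>R)\le2/R^2$. By F1 and the Paley–Zygmund inequality,
$$\mathbb P^*\big(T^{*2}\ge\tfrac12\mathbb E^*T^{*2}\big)\ge c_v,$$
where $c_v>0$ depends only on the multiplier law. Fix $R$ with $2/R^2<c_v/2$. Since $\mathbb E^*T^{*2}\ge4K_{ab}^2\varepsilon_a^2\varepsilon_b^2$, we have $\mathbb E^*T^{*2}>2R^2$ with probability bounded away from zero. On that event $\Delta_n\ge c_v/4$.

**Part (b).** Order the entries as $K_{(1)}\ge K_{(2)}\ge\cdots$, one for each pair. We claim that, for each fixed $j$, the first $j$ pairs are disjoint with probability tending to one, and
$$\sum_{l>j}K_{(l)}=o_p(K_{(j)}). \tag{4}$$
The ratio in (4) decreases in $\gamma$, so we may take $\gamma=\gamma_0$.

Fix a small $x'$ and a large $x$. By Lemma 8(i), with probability at least $1-x'-O(1/x)-o(1)$, we have $Z_{x'}=0$ and $j\le Z_x\le2x$, and the counted pairs are disjoint. For fixed $L$, the expected number of couples of disjoint pairs with $D_e,D_{e'}\in[t_{x'},t_x]$ and $|D_e-D_{e'}|\le L$ is at most $2Lx^2\beta_{x'}\to0$. So the gaps between the counted values diverge. By Lemma 8(iii), the remaining pairs have total weight $o_p(e^{-2\gamma_0t_x})$. This proves the claim.

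The residuals are $\hat e_i=\delta(X_i)+\varepsilon_i$, where $\delta=m-\mathcal M$. Given the inner products, their second moments are bounded on the event $\max_i\|X_i\|^2\le2d$, whose probability tends to one. For $\delta\in\mathcal H_k$ this follows from rotation invariance and homogeneity. Let $\{a,b\}$ be the closest pair. By (4),
$$\frac{T}{2K_{(1)}}=\hat e_a\hat e_b+o_p(1),\qquad \frac{T^*}{2K_{(1)}}=\hat e_a\hat e_b\,v_av_b+o_p(1).$$
The error law is continuous, so $|\hat e_a\hat e_b|$ is bounded away from zero in probability.

For Mammen's multipliers, $v_av_b$ takes the values $-1$ and $(3\pm\sqrt5)/2$, and it exceeds one with probability $\alpha_0$. The p-value is therefore $\alpha_0+o_p(1)$ when $\hat e_a\hat e_b>0$, and $1-\alpha_0+o_p(1)$ otherwise. This gives the first two assertions.

For Rademacher multipliers under $H_0$, the first $j$ products of errors are all positive with probability $\rho^j+o(1)$. On that event, (4) shows that a draw reversing any of these products has $T^*<T$, apart from a set of bootstrap probability $o_p(1)$. The p-value is then at most $2^{-j}+o_p(1)$. ■

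### Proof of Lemma 2

Consider
$$\Psi(u)=\sum_{i\ne j}\Big(K_{ij}e^{u_i+u_j}-\frac{u_i+u_j}{n-1}\Big).$$
Each summand is strictly convex and coercive in $u_i+u_j$. For $n\ge3$ these sums determine $u$, so $\Psi$ has a unique critical point. The first-order conditions say exactly that $f_i=e^{u_i}$ gives unit row sums. Identity (2) follows from the product form of $S$.

The matrix $A$ is symmetric and nonnegative with row sums at most one. Hence $\|A\|_{op}\le1$ and $\|A\|_F^2\le n$. Each deletion multiplies $\|A\|_F^2$ by at most $1-2n^{-1/2}$. After $l$ deletions the entries still sum to at least $n-2l$, so
$$1-2l/n\le\|A\|_F\le\sqrt n\,e^{-l/\sqrt n}.$$
For large $n$ this is impossible at $l=\lceil\sqrt n\log n\rceil$. The remaining bounds in (1) follow from this display and the stopping rule. ■

### Proof of Theorem 3

We condition on the covariates. It suffices to treat sequences of designs along which the stochastic order conditions hold as deterministic bounds. Put $B=QAQ$, $s=\|B\|_F$ and $h=\max_iP_{ii}$. Under A2(ii), $h=O(n^{-1/2})$. So in both cases $rh\to0$, and therefore $r/\sqrt n\to0$, taking $G$ to have full column rank.

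**Step 1: the matrix.** Since $A$ has zero diagonal, $B_{ii}$ is the inner product of the $i$th columns of $P$ and $PA(P-2I)$. The latter matrix has Frobenius norm at most $2\sqrt r$. Hence
$$\sum_i|B_{ii}|\le2r,\qquad \sum_iB_{ii}^2\le4rh. \tag{5}$$
Also $\|A\|_F^2=s^2+\|QAP\|_F^2+\|PA\|_F^2\le s^2+2r$. By (1), each row of $B$ has squared norm at most $2n^{-1/2}(s^2+2r)+2h$.

Write $B=D+B^\circ$, where $D$ is the diagonal part. Under A3, $\|B^\circ\|_F/s\to1$, and $B^\circ/\|B^\circ\|_F$ satisfies the conditions of Lemma 7.

**Step 2: linear models.** Here $\hat e=Q\varepsilon$. Put $\kappa=\sum_iB_{ii}\sigma_i^2$. By (5),
$$T=\kappa+\varepsilon^\top B^\circ\varepsilon+o_p(1).$$
The diagonal part of $T^*$ is $\sum_iB_{ii}\hat e_i^2v_i^2$. By F1, it differs from $\varepsilon^\top QDQ\varepsilon$ by $O_p(\|D\|_F)$. The latter differs from its mean $\sum_iB_{ii}\mathbb E\hat e_i^2$ by the same order. Since $\mathbb E\hat e_i^2=\sigma_i^2+O(h)$, that mean is $\kappa+O(rh)$.

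For the off-diagonal part, F1 gives $\mathbb E(P\varepsilon)_i^4\le Ch^2$, and so
$$\mathbb E\Big(\sum_{i\ne j}B_{ij}v_iv_j(\hat e_i\hat e_j-\varepsilon_i\varepsilon_j)\Big)^2\le Chs^2 .$$
Therefore
$$T^*=\kappa+(v\circ\varepsilon)^\top B^\circ(v\circ\varepsilon)+o_p(1+s).$$

**Step 3: nonlinear models.** Let $\xi$ have centered, uncorrelated entries with bounded variances. Taylor's formula gives
$$\frac{(\hat G-G)^\top\xi}{\sqrt n}=\Big(\frac1{\sqrt n}\sum_i\xi_i\nabla_\theta^2\mathcal M(X_i;\theta_0)\Big)(\hat\theta-\theta_0)+O_p\big(\sqrt n\|\hat\theta-\theta_0\|^2\big)=o_p(1).$$
Also $G^\top\xi=O_p(\sqrt n)$ and $\|\hat G-G\|_F=o_p(\sqrt n)$. It follows that $\|(\hat P-P)\xi\|=o_p(1)$.

The vector with entries $\mathcal M(X_i;\hat\theta)-\mathcal M(X_i;\theta_0)$ lies within $O_p(\sqrt n\|\hat\theta-\theta_0\|^2)=o_p(1)$ of the range of $\hat G$. Taking $\xi=\varepsilon$ and then $\xi=v\circ Q\varepsilon$, we obtain
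$$\|\hat e-Q\varepsilon\|=o_p(1),\qquad \|\hat Q(v\circ\hat e)-Q(v\circ Q\varepsilon)\|=o_p(1).$$
For both choices, $\|AQ\xi\|=O_p(\|A\|_F)=O_p(1+s)$. Since $\|A\|_{op}\le1$, the statistics differ from those of Step 2 by $o_p(1+s)$.

**Step 4: conclusion.** Under A3 all remainders are $o_p(s)$, and Lemma 7 proves the first assertion. For the second, pass to a subsequence along which $s$ is bounded below or tends to zero. In the first case, the margin $\eta$ can only reduce the rejection probability. In the second, $T$ and $T^*$ both equal $\kappa+o_p(1)$, so the rejection probability tends to zero. ■

### Proof of Theorem 4

Choose bounded continuous functions $\psi_l\to\varphi$ in $L_2(P_X)$. Almost surely, the empirical law converges weakly to $P_X$, and the empirical $L_2$ norm of each $\varphi-\psi_l$ converges to its population value. Fix such a sample sequence.

If the assertion fails, there is a subsequence with $\gamma_n\to\gamma\in[\gamma_0,\infty]$ along which $\varphi^\top A\varphi/n$ has a nonpositive limit. Let $\pi_n$ put mass $S_{ij}/n$ at $(X_i,X_j)$. Both of its marginals are the empirical law. By tightness, we may assume that $\pi_n$ converges weakly to a law $\pi$ with both marginals equal to $P_X$.

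The deleted entries of $S$ sum to $o(n)$, so $\psi_l^\top A\psi_l/n\to\int\psi_l(x)\psi_l(y)\,d\pi$. Since $\|A\|_{op}\le1$, letting $l\to\infty$ gives
$$\varphi^\top A\varphi/n\to J:=\int\varphi(x)\varphi(y)\,d\pi .$$
It remains to show that $J>0$.

**Case $\gamma=\infty$.** Let $U$ and $V$ be open balls of radius $\eta$ whose centers are $10\eta$ apart. Sum (2) over $X_i,X_{i'}\in U$ and $X_j,X_{j'}\in V$. The omitted terms, those with $i=i'$ or $j=j'$, contribute at most $2n$. Thus
$$\pi_n(U\times V)^2\le e^{-120\gamma_n\eta^2}+2/n\to0 .$$
So $\pi(U\times V)=0$. By separability, $\pi$ is concentrated on the diagonal, and $J=\mathbb E\varphi(X)^2>0$.

**Case $\gamma<\infty$.** Put $\mathcal K(x,y)=e^{-\gamma\|x-y\|^2}$ and $d\nu=d\pi/\mathcal K$. For bounded continuous $a,b$ with bounded support,
$$\nu_n(a,b):=\frac1n\sum_{i\ne j}f_if_j\,a(X_i)b(X_j)\ \longrightarrow\ \nu(a,b):=\int a(x)b(y)\,d\nu .$$
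Choose such a function $w\ge0$ with $\nu(w,w)>0$. The products $\nu_n(a,b)\nu_n(w,w)$ and $\nu_n(a,w)\nu_n(b,w)$ consist of the same terms, apart from terms with a repeated index. Those contribute $O(1/n)$, because $f_if_j\le CS_{ij}$ for $i\ne j$ on bounded sets. Hence
$$\nu(a,b)\,\nu(w,w)=\nu(a,w)\,\nu(b,w).$$
So $\nu=\mu\otimes\mu$ for a measure $\mu$. The marginal identity $dP_X(x)=\big(\int\mathcal K(x,y)\,d\mu(y)\big)\,d\mu(x)$ shows that $\mu$ is equivalent to $P_X$, and is at most a multiple of $P_X$ on each bounded set.

Now $\iint|\varphi(x)\varphi(y)|\,\mathcal K\,d\mu\,d\mu\le\mathbb E\varphi(X)^2$. Therefore the functions
$$\int_{\|x\|\le R}\varphi(x)\mathcal K(x,\cdot)\,d\mu(x)$$
converge in the reproducing kernel Hilbert space of $\mathcal K$ as $R\to\infty$. The limit $\Phi$ has squared norm $J$. The same argument with $|\varphi|$ shows that
$$\Phi(z)=e^{-\gamma\|z\|^2}\int e^{2\gamma\langle z,x\rangle}\,d\lambda(x),\qquad d\lambda=e^{-\gamma\|x\|^2}\varphi\,d\mu,$$
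with absolute convergence for every $z$. In particular, $\lambda$ is a finite signed measure.

If $J=0$, every one-dimensional projection of $\lambda$ has zero Laplace transform and so vanishes. These projections determine a finite signed measure on a separable Hilbert space. Then $\lambda=0$, which contradicts $\varphi\ne0$. ■

### Proof of Theorem 5

Here $P$ and $Q$ are evaluated at $\theta_1$. If $\varphi\perp\mathcal G$, the law of large numbers gives $\|P\varphi\|=o_p(\sqrt n)$.

**(a)** Take a nonzero $\varphi\perp\mathcal G$. By Theorem 4, $\varphi^\top QAQ\varphi/\|\varphi\|^2$ is bounded away from zero in probability. So A3 holds, and Theorem 3 applies.

**(b)** Let $\varphi\neq0$ be the component of $m-\mathcal M(\cdot\,;\theta_1)$ orthogonal to $\mathcal G$. Consistency of $\hat\theta$ and the law of large numbers give $\|\hat e-\varepsilon-\varphi\|=o_p(\sqrt n)$. By (1), $\varphi^\top A\varepsilon$ and $\varepsilon^\top A\varepsilon$ are $O_p(\sqrt n)$. Hence $T=\varphi^\top A\varphi+o_p(n)$.

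The first bound in (5) also holds for $\hat B=\hat QA\hat Q$, whose rows have norm at most one. So for any vector $u$ determined by the data,
$$\mathbb E^*\big|(v\circ u)^\top\hat B(v\circ u)\big|\le2r\|u\|_\infty^2+\sqrt2\,\|u\|_\infty\|u\|. \tag{6}$$
Since $\|\hat e\|_\infty=o_p(\sqrt n)$ and $\|\hat e\|=O_p(\sqrt n)$, we get $T^*=o_p(n)$. Theorem 4 now shows that the p-value tends to zero.

**(c)** We may assume $\delta\perp\mathcal G$. Then $\hat e=Q\varepsilon+u$ with $u=a_nQ\delta$. Put $L=na_n^2$, so that $\|u\|^2=O_p(L)$ and $\|u\|_\infty^2=o_p(L)$.

In both $T$ and $T^*$, the term quadratic in $\varepsilon$ is $O_p(\|A\|_F)$, by F1 and (5). The cross terms are linear in $\varepsilon$ and have conditional second moment at most $C\|u\|^2$. The remaining term of $T^*$ is $o_p(L)$, by (6). The remaining term of $T$ is $a_n^2\delta^\top A\delta+o_p(L)$. Theorem 4 gives the first claim, and $\|A\|_F\le\sqrt n$ gives the second.

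If $\gamma$ and the support are bounded, then $c\le K_{ij}\le1$. Summing (2) over $i'$ and $j'$ gives $(n-2)S_{ij}\le c^{-2}$. So $\|A\|_F=O(1)$, which gives the third claim. ■

### Proof of Theorem 6

**Part (a).** Put $z_{ij}=X_i^\top X_j/\sqrt d$, $w_{ij}=1+|z_{ij}|$ and $b=2\gamma\sqrt d\to\infty$. For suitable $u_i$ and all $i\neq j$,
$$S_{ij}=(n-1)^{-1}\exp(u_i+u_j+bz_{ij}).$$
We work on the event $\max_i\|X_i\|^2\le2d$, whose probability tends to one. For $i\ne j$, the $z_{ij}$ have bounded moments of every order, and $\max_{i\neq j}|z_{ij}|=O_p(\sqrt{\log n})$. Define
$$\Lambda=\sum_{i,j}A_{ij}w_{ij}^k .$$

**Step 1: $d^{k/2}\|A\|_F=O_p(n)$.** If $n\ge d^k$, this follows from (1). Otherwise $n\ge d^{k/2}e^{5b^2}$, so $b^2=o(d)$. Then, for $t\le2b$,
$$\mathbb Ee^{tz_{12}}=(1-t^2/d)^{-d/2}\le e^{t^2}\qquad(t\ge0).$$
Let $\bar Z$ be the average of $e^{bz_{ij}}$ over $i\ne j$, let $\bar u$ be the average of the $u_i$, and let $\bar z_i$ be the average of $z_{ij}$ over $j\neq i$.

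As in Lemma 2, $u$ minimizes the average of $e^{u_i+u_j+bz_{ij}}$ minus $2\bar u$. Comparison with the constant vector $-\frac12\log\bar Z$ gives $-2\bar u\le\log\bar Z$. Jensen's inequality in row $i$ gives
$$(n-2)u_i\le-n\bar u-(n-1)b\bar z_i .$$
Since $\max_i|\bar z_i|=o_p(1)$, we obtain $\max_ie^{u_i}=O_p(e^{b^2+b})$. Thus $\|S\|_F^2=O_p(e^{8b^2+4b})$, and so $\|A\|_F=O_p(e^{5b^2})$.

**Step 2: $\Lambda/n\to_p\infty$.** Fix $L$. Divide the sample into blocks of size $2L$ and one remaining block of size between $2$ and $2L+1$. In each full block take the perfect matching that maximizes the sum of the $z_{ij}$. Use uniform weights in the remaining block. Averaging over all orderings of the sample gives a symmetric doubly stochastic matrix $\tilde S$ with zero diagonal and entries at most $4L/n$.

As $d\to\infty$, the $z_{ij}$ within a block converge to independent standard normals. Greedy matching shows that the limiting expected value per point, $c_L$, tends to infinity with $L$. The blocks are independent, and averaging does not increase the variance. Hence $\sum\tilde S_{ij}z_{ij}/n\to_pc_L$.

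The matrices $S$ and $\tilde S$ have the same margins. So $\sum\tilde S_{ij}\log(\tilde S_{ij}/S_{ij})\ge0$ can be rewritten as
$$b\sum S_{ij}z_{ij}-\sum S_{ij}\log(nS_{ij})\ \ge\ b\sum\tilde S_{ij}z_{ij}-\sum\tilde S_{ij}\log(n\tilde S_{ij}).$$
Since $\sum S_{ij}\log(nS_{ij})\ge0$, we get
$$\frac1n\sum S_{ij}z_{ij}\ge c_L-\frac{\log(4L)}b-o_p(1).$$
The deletions change the left side by $o_p(1)$. As $L$ is arbitrary and $\Lambda\ge\sum A_{ij}z_{ij}$, the step follows.

**Step 3: negative inner products are negligible.** Let $V(t)=\sum S_{ij}1\{z_{ij}\le-t\}$. Expand $V(t)^2$, and apply (2) to the terms with $i\ne i'$, $j\ne j'$ and $z_{ii'},z_{jj'}\ge-t/2$. Bounding the other terms by the row sums gives
$$V(t)^2\le n^2e^{-bt}+2\,\#\{(i,i'):i\ne i',\ z_{ii'}<-t/2\}+2V(t).$$
Now $\sum_{i\ne j}|z_{ij}|^{2k+2}=O_p(n^2)$. So $V(t)\le2+O_p(n)\,t^{-k-1}$, uniformly in $t\ge1$. Integrating against $kt^{k-1}$ up to $\max_{i\neq j}|z_{ij}|$ shows that $\sum S_{ij}|z_{ij}|^k1\{z_{ij}<0\}=O_p(n)$. Consequently
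$$\sum A_{ij}z_{ij}^k\ge2^{1-k}\Lambda-O_p(n). \tag{7}$$

**Step 4: the signal.** Let $\delta=m-\mathcal M$. Its norm affects only constants, so take it to be one. Then $\delta(x)=\langle\Theta,x^{\otimes k}\rangle$ for a symmetric traceless tensor $\Theta$ with $k!\|\Theta\|^2=1$.

Let $\mathbb E_O$ denote expectation given all the inner products. These determine $A$, and leave the sample determined up to a Haar rotation. Apply F4 to a product of two values of $\delta$, with $\ell=k$, or of four values, with $\ell=2k$.

The pairing $\mathsf p$ contracts copies of $\Theta$. The result is zero if $\mathsf p$ joins two indices of one copy, and otherwise it is at most one in absolute value, by the Cauchy–Schwarz inequality. The pairing $\mathsf q$ produces inner products, each equal to some $\sqrt d\,z_{ij}$ and at most $2d$ in absolute value.

If $\mathsf p\cup\mathsf q$ has $\ell-j$ components, then $\mathsf p$ and $\mathsf q$ share $\ell'\ge\ell-2j$ pairs. The term is therefore at most $Cd^{-j-\ell'/2}\le Cd^{-\ell/2}$ times the product of $|z|$ over the shared pairs. For two values this gives
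$$\big|\mathbb E_O\delta_i\delta_j-d^{-k/2}z_{ij}^k\big|\le Cd^{-k/2}w_{ij}^{k-1}. \tag{8}$$

For four values, $\mathsf p$ defines a loopless $k$-regular multigraph on four vertices, so opposite edges have equal multiplicities. Put $U=w_{ij}w_{i'j'}$ and $\Xi=w_{ii'}w_{jj'}+w_{ij'}w_{ji'}$. Then
$$\big|\mathbb E_O\delta_i\delta_j\delta_{i'}\delta_{j'}-d^{-k}(z_{ij}z_{i'j'})^k\big|\le Cd^{-k}\Big[U^{k-1}(w_{ij}+w_{i'j'})+\sum_{a=1}^kU^{k-a}\,\Xi^a\Big]. \tag{9}$$
Both bounds allow repeated indices and are uniform in $\Theta$.

Let $W$ have entries $w_{ij}^k$. Its diagonal entries are $O(d^{k/2})$, and its off-diagonal part has Frobenius norm $O_p(n)$. By Step 1, $\|AW\|_F=O_p(n)$. Therefore
$$\sum A_{ij}A_{i'j'}\,\Xi^k\le2^k\operatorname{tr}(AWAW)=O_p(n^2)=o_p(\Lambda^2).$$
Hölder's inequality also gives $\sum A_{ij}w_{ij}^{k-1}\le\Lambda^{1-1/k}n^{1/k}=o_p(\Lambda)$.

Put $\Gamma=d^{-k/2}\Lambda$. Sum (8) and (9) against $A$, using Hölder's inequality for the mixed terms. This shows that $\delta^\top A\delta$ has conditional mean $d^{-k/2}\sum A_{ij}z_{ij}^k+o_p(\Gamma)$ and conditional variance $o_p(\Gamma^2)$. By (7),
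$$\delta^\top A\delta\ge\big(2^{1-k}-o_p(1)\big)\Gamma .$$

**Step 5: the noise.** Steps 1 and 2 give $\|A\|_F=o_p(\Gamma)$, so $\varepsilon^\top A\varepsilon=o_p(\Gamma)$. By (8),
$$\mathbb E_O\|A\delta\|^2\le Cd^{-k/2}\operatorname{tr}(A^2W)\le Cd^{-k/2}\|A\|_F\|AW\|_F=o_p(\Gamma^2),$$
so $\delta^\top A\varepsilon=o_p(\Gamma)$. By (9), $\mathbb E_O\delta_i^4\le C$, and hence $\mathbb E^*T^{*2}=O_p(\|A\|_F^2)$. Thus $T\ge(2^{1-k}-o_p(1))\Gamma$ while $T^*=o_p(\Gamma)$. The p-value tends to zero.

**Part (b).** Let $\phi_1,\dots,\phi_M$ be an orthonormal basis of the homogeneous harmonic polynomials of degree $k$, so that $M\asymp d^k$. Draw $\delta=M^{-1/2}\sum_a\xi_a\phi_a$ with independent standard normal $\xi_a$. Then $\delta\in\mathcal H_k$ with probability tending to one.

Given the covariates, the residual vector has law $N(0,I+R)$, where
$$R_{ij}=\frac1M\sum_a\phi_a(X_i)\phi_a(X_j).$$
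The off-diagonal part $R^\circ$ satisfies $\mathbb E\|R^\circ\|_F^2\le n^2/M\to0$. By rotation invariance, $R_{ii}=\|X_i\|^{2k}/\mathbb E\|X\|^{2k}$. With probability tending to one, this is at most $2^k$ for all $i$.

Compare with the null that has independent normal errors of variance $1+\min(R_{ii},2^k)$. When $\max_iR_{ii}\le2^k$ and $\|R^\circ\|_F\le1/2$, the Kullback–Leibler divergence between the two conditional laws is at most $\|R^\circ\|_F^2$. So the total variation distance between the joint laws tends to zero. The average power, and hence the smallest power over $\mathcal H_k$, is at most $\alpha+o(1)$. ■
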